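\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs,xspace}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\QG}{\mathcal{Q}(G)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\opt}{opt}
\newcommand{\Pairs}{\ensuremath{\mathsf{OptPairs}}\xspace}
\newcommand{\Persp}{\ensuremath{\mathsf{OptPersp}}\xspace}
\newcommand{\Rank}{\ensuremath{\mathsf{OptRankOne}}\xspace}
\newcommand{\Shor}{\ensuremath{\mathsf{Shor}}\xspace}
\newcommand{\Conic}{\ensuremath{\mathsf{ConicPaths}}\xspace}
\newcommand{\Linked}{\ensuremath{\mathsf{LinkedPairs}}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
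\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Tight guarantees for $2\times2$-convexifications]{Tight guarantees for
$\mathbf{2\times2}$-convexifications of convex quadratics with indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far relaxations built from $2\times2$-convexifications can be from the
convex hull of a convex quadratic with indicator variables. Han, G\'omez and Atamt\"urk
proposed the SDP relaxation \Pairs, which is exact for two variables and dominates Shor's
SDP and the optimal perspective and rank-one relaxations. We show that for every sum of
bivariate convex quadratics, with cross products of either sign, \Pairs is within a factor
$O(\log 2L)$ of the convex envelope, where $L$ is the number of vertices on a longest path
of the support graph. This order is attained on every support graph, whereas the three
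other relaxations have no finite factor. A new conic quadratic relaxation attains the same
order. We then strengthen \Pairs, keeping $O(n^2)$ variables, so that the factor becomes
an absolute constant. For sums of trivariate convex quadratics, no constant factor can be
achieved in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given $a,b\in\R^n$ and a positive semidefinite (PSD) matrix $Q$ of order $n\ge2$, consider
the problem
\[
\text{(QI)}\qquad \opt(a,b,Q):=\inf\left\{a'x+b'y+y'Qy:(x,y)\in\I_n\right\},
\]
where
\[
\I_n=\left\{(x,y)\in\{0,1\}^n\times\R^n_+: y_i(1-x_i)=0,\ i\in[n]\right\}.
\]
The strongest convex relaxation of (QI) replaces $y'Qy$ by its \emph{convex envelope}
$f^*_Q(x,y)$, the function with epigraph
$\cl\conv\{(x,y,t):(x,y)\in\I_n,\ t\ge y'Qy\}$. As (QI) is NP-hard, tractable relaxations
are assembled from the envelopes of simpler pieces.

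Univariate pieces lead to the perspective reformulation \cite{FG,GL} and to its optimal
version \Persp \cite{DCL}. Rank-one pieces lead to the relaxation \Rank \cite{AG19}.
Bivariate pieces are treated in \cite{AG18,AGH,FGH}. Han, G\'omez and Atamt\"urk
\cite{HGA} complete the bivariate case and derive from it the SDP relaxation \Pairs. They
prove that Shor's SDP is equivalent to \Persp, and that \Pairs is at least as strong as
these two, as \Rank, and as every relaxation that convexifies the bivariate terms of a
decomposition of $Q$ one at a time. De Rosa and Khajavirad \cite{DK} describe the closed
convex hull of $\{(x,y,yy'):(x,y)\in\I_2\}$. For two bounded variables, Anstreicher and
Burer \cite{AB} give an extended formulation, and Zhang, Ouyang and Yang \cite{ZOY} prove
their conjecture that Shor's SDP with the inequalities of the
reformulation-linearization technique (RLT) is exact.

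For larger $n$, ideal formulations, mostly for sign-unrestricted $y$, either involve a
polytope with exponentially many vertices \cite{WAGK} or need special structure, such as
tridiagonal matrices \cite{LFGK}, or low rank or a suitable tree support \cite{CFGHL}.
An exact relaxation for Stieltjes matrices and linear terms of one sign is given in
\cite{LAGK}. Approximation guarantees are known for well-conditioned matrices on graphs of
polynomial growth \cite{CFGHL} and, for a cardinality minimization problem, in terms of
the degree of diagonal dominance \cite{Wei}.

These results do not say how close \Pairs is to the convex envelope when $n>2$. The
natural class for this question consists of the \emph{$2\times2$-decomposable} matrices,
for which $y'Qy$ is a sum of convex quadratics in at most two variables each. It contains
all diagonally dominant matrices with nonnegative diagonal. We are not aware of an earlier
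guarantee, for any polynomial-size relaxation, that holds on this entire class.

\subsection*{Contributions}
The \emph{ratio} of a relaxation is the largest factor by which it underestimates
$f^*_Q$; see \S\ref{sec:existing}. For a graph $G$ on $[n]$, let $\QG$ be the set of
$2\times2$-decomposable matrices whose nonzero off-diagonal entries lie on edges of $G$,
and let $L=L(G)\le n$ be the largest number of vertices on a simple path of $G$. The paper
makes three contributions, summarized in Table~\ref{tab:ratios}.

\subsubsection*{1. For every graph $G$, the worst ratio of \Pairs on $\QG$ is
$\Theta(\log 2L)$}
The comparison results of \cite{HGA} rank \Pairs above particular relaxations.
Theorem~\ref{thm:upper} compares it with all convex relaxations at once, in every
dimension, and without any assumption on the signs or the conditioning of $Q$.
Theorem~\ref{thm:lower} gives a matching lower bound, which persists when the convex hull
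of \cite{DK} is imposed on every pair of variables.

\subsubsection*{2. We give a conic quadratic relaxation with the same order}
Convexifying the bivariate terms of a given decomposition separately has no finite ratio,
already for $n=3$. The relaxation \Conic, with at most $n(n+|E(G)|)$ three-dimensional
cones and no SDP constraint, has ratio $\Theta(\log 2L)$.

\subsubsection*{3. We remove the logarithm with a stronger SDP relaxation}
The relaxation \Linked adds Shor's matrix and three families of RLT inequalities to
\Pairs. Its ratio is at most $72$ for all $2\times2$-decomposable matrices
(Theorem~\ref{thm:constant}), so it improves on \Pairs by an unbounded factor. The
guarantee extends to bounded variables, up to an arbitrarily small enlargement of the
bounds. It cannot extend to sums of trivariate quadratics unless
$\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:hard}).

\begin{table}[h]
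\caption{Worst ratio over $\QG$.}\label{tab:ratios}
\begin{tabular}{lll}
\toprule
Relaxation & Ratio & Reference\\
\midrule
\Shor, \Persp, \Rank & $\infty$ if $L\ge2$ & Example~\ref{ex:two}\\
termwise bivariate hulls & $\infty$ if $L\ge3$ & Example~\ref{ex:three}\\
\Pairs, with or without the hulls of \cite{DK} & $\Theta(\log 2L)$ &
 Theorems~\ref{thm:upper} and \ref{thm:lower}\\
\Conic & $\Theta(\log 2L)$ & Theorems~\ref{thm:upper} and \ref{thm:lower}\\
\Linked & at most $72$ & Theorem~\ref{thm:constant}\\
\bottomrule
\end{tabular}
\end{table}

The proofs borrow several classical devices: rounding $x$ at a common random threshold
\cite{Lov}, extending a function by a maximum of cones \cite{McS}, contracting very short
edges to limit the number of relevant scales, as in metric embeddings \cite{Bar}, and
multiplying constraints by binary variables \cite{SA}. The lower bound uses the
Faber--Schauder expansion on a path.

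\subsection*{Outline}
In \S\ref{sec:existing} we define the ratio and examine the existing relaxations. In
\S\ref{sec:upper} we develop the rounding scheme and prove the logarithmic upper bounds.
In \S\ref{sec:sdp} we analyze \Linked. The lower bounds are in \S\ref{sec:comparison}, and
\S\ref{sec:conclusions} lists open questions.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\alpha_+=\max\{\alpha,0\}$, and $\mathbf 1$ for the vector
of ones. In \S\ref{sec:upper} and \S\ref{sec:sdp} we use an artificial index $0$, with
$N=\{0\}\cup[n]$ and $y_0=0$. A \emph{rounding} of $(x,y)$ is a random point
$(X,Z)\in\I_n$ that takes finitely many values and has mean $(x,y)$; we set $Z_0=0$. Every
rounding satisfies
\begin{equation}\label{eq:rounding}
f^*_Q(x,y)\le \E[Z'QZ].
\end{equation}

\section{Existing relaxations vs.\ the convex envelope}\label{sec:existing}

Each relaxation $\mathsf R$ in this paper minimizes $a'x+b'y$ plus a surrogate for $y'Qy$.
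Let $f^{\mathsf R}_Q(x,y)$ be the infimum of the surrogate over the auxiliary variables,
with $(x,y)$ fixed. The \emph{ratio} of $\mathsf R$ for $Q$ is the least
$\rho\in[1,\infty]$ such that
\[
f^*_Q(x,y)\le\rho\, f^{\mathsf R}_Q(x,y)\qquad\text{for all }(x,y)\in[0,1]^n\times\R^n_+ .
\]
A closed convex function is the supremum of its affine minorants. Hence the ratio is at
most $\rho$ if and only if, for all $a$ and $b$,
\begin{equation}\label{eq:sandwich}
\opt(a,b,Q/\rho)\ \le\ \text{optimal value of }\mathsf R\ \le\ \opt(a,b,Q).
\end{equation}

The relaxation of \cite{HGA} is
\[
(\Pairs)\qquad \min\left\{a'x+b'y+\ip{Q}{Y}:\ Y\succeq yy',\ 0\le x\le\mathbf 1,\ y\ge0,\
\eqref{eq:pair}\text{ for all }i<j\right\},
\]
where \eqref{eq:pair} asks for a $3\times3$ matrix $W\succeq0$, one for each pair, with
\begin{equation}\label{eq:pair}
\begin{gathered}
W_{12}=Y_{ij},\quad 0\le W_{31}\le y_i,\quad 0\le W_{32}\le y_j,\quad W_{33}\ge x_i+x_j-1,\\
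\begin{pmatrix}Y_{ii}-W_{11}&y_i-W_{31}\\ y_i-W_{31}&x_i-W_{33}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}Y_{jj}-W_{22}&y_j-W_{32}\\ y_j-W_{32}&x_j-W_{33}\end{pmatrix}\succeq0 .
\end{gathered}
\end{equation}
Replacing \eqref{eq:pair} by $y_i^2\le x_iY_{ii}$ gives \Persp. The relaxation \Rank, as
stated in \cite{HGA}, adds to \Persp the constraints
\[
\begin{pmatrix}x_i+x_j&y_i&y_j\\ y_i&Y_{ii}&Y_{ij}\\ y_j&Y_{ij}&Y_{jj}\end{pmatrix}\succeq0,
\qquad i<j.
\]
Finally, \Shor replaces \eqref{eq:pair} by
\begin{equation}\label{eq:shor}
\begin{pmatrix}1&y'&x'\\ y&Y&U\\ x&U'&V\end{pmatrix}\succeq0,\qquad
U_{ii}=y_i,\quad V_{ii}=x_i,\quad i\in[n].
\end{equation}
By Theorem~1 of the arXiv version of \cite{HGA} and its proof, \Shor and \Persp have the
same feasible points $(x,y,Y)$.

A symmetric matrix $Q$ is $2\times2$-decomposable if and only if $DQD$ is diagonally
dominant with nonnegative diagonal for some positive diagonal matrix $D$ \cite{BCPT,FGH}.
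Rescaling the coordinates of $y$ by positive numbers changes neither $\I_n$ nor the form
of any SDP relaxation in this paper. We therefore assume that this scaling has been made,
so that
\begin{equation}\label{eq:dd}
y'Qy=\sum_{u\in[n]}\delta_uy_u^2+\sum_{uv\in E}|Q_{uv}|\,(y_u+\sigma_{uv}y_v)^2,
\end{equation}
where $\delta\ge0$, $E$ is the set of pairs $u\ne v$ with $Q_{uv}\neq0$, and $\sigma_{uv}$
is the sign of $Q_{uv}$.

Our lower bounds on the envelope come from the following observation, whose two-variable
case appears in \cite{AG18}.

\begin{lemma}\label{lem:lift}
Suppose that $y'Qy\ge\sum_jc_j\Delta_j(y)^2$ for all $y$, where $c_j\ge0$ and $\Delta_j$
is a linear form whose only positive coefficient is that of $y_{i_j}$. If $x_{i_j}>0$ for
all $j$, then $f_Q^*(x,y)\ge\sum_jc_j\,(\Delta_j(y))_+^2/x_{i_j}$.
\end{lemma}

\begin{proof}
For $\mu_j\ge0$, the inequality $\Delta_j(y)^2\ge2\mu_j\Delta_j(y)-\mu_j^2x_{i_j}$ holds on
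$\I_n$, because $x_{i_j}=0$ forces $\Delta_j(y)\le0$. The weighted sum of the right-hand
sides is thus an affine minorant of $f^*_Q$. At the given point, take
$\mu_j=(\Delta_j(y))_+/x_{i_j}$.
\end{proof}

\begin{example}\label{ex:two}
Let $y'Qy=(y_1-y_2)^2$, $x=(\epsilon,1)$ and $y=(1,0)$. The matrix
$Y=yy'+\epsilon^{-1}\mathbf 1\mathbf 1'$ is feasible for \Persp, hence for \Shor. It is
also feasible for \Rank, as $x_1+x_2\ge1$. We have $\ip QY=1$, while
$f^*_Q(x,y)\ge1/\epsilon$ by Lemma~\ref{lem:lift}. \qed
\end{example}

\begin{example}\label{ex:three}
Let $y'Qy=(y_1-y_2)^2+(y_2-y_3)^2$, $x=(\epsilon,1,1)$ and $y=(1,1,0)$. The envelope of the
first term is $0$, by the rounding $Z_1=Z_2=X_1/\epsilon$, and the envelope of the second
term is $1$. Since $y'Qy\ge(y_1-y_3)^2/2$, Lemma~\ref{lem:lift} gives
$f_Q^*(x,y)\ge1/(2\epsilon)$. Thus the sum of the envelopes of the terms in \eqref{eq:dd}
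has no finite ratio. \qed
\end{example}

\section{Approximate convex hull descriptions}\label{sec:upper}

In \S\ref{sec:threshold} we reduce the construction of a rounding to the choice of one
function on $N$ for each indicator. In \S\ref{sec:paths} we choose these functions for
points that satisfy a family of path inequalities. In \S\ref{sec:apply} we show that
\Pairs and a conic quadratic relaxation imply those inequalities.

\subsection{Threshold rounding}\label{sec:threshold}
Fix $\theta\in(0,1)$ and let $\kappa=(1+\theta)/(1-\theta)$. Let
$(x,y)\in[0,1]^n\times\R^n_+$ be such that $y_i=0$ whenever $x_i=0$. The \emph{level}
$k(i)$ of an index with $x_i>0$ is the integer $k\ge0$ with
$\theta^{2k+2}<x_i\le\theta^{2k}$.

\begin{lemma}\label{lem:threshold}
For each $i$ with $x_i>0$, let $\tau_i:N\to\R$ satisfy $\tau_i(i)=y_i$ and
$\tau_i(v)\le y_v$ for all $v\in N$. For $k\ge0$ define
\begin{equation}\label{eq:F}
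F_k(v)=\max\big(\{0\}\cup\{\tau_i(v):x_i>0,\ k(i)\ge k\}\big).
\end{equation}
Then $(x,y)$ has a rounding such that, for all $u,v\in N$,
\begin{equation}\label{eq:energy}
\E(Z_u-Z_v)^2\le\frac{\kappa}{\theta^2}\sum_{k\ge0}\theta^{-2k}\big(F_k(u)-F_k(v)\big)^2.
\end{equation}
If, moreover, $M\in\R^n_+$ satisfies $\tau_i(v)\le M_vx_i$ for all such $i$ and all
$v\in[n]$, then the rounding can be chosen with $Z\le\theta^{-2}M$.
\end{lemma}

\begin{proof}
The sequence $F_k(v)$ is nonincreasing in $k$, starts at $F_0(v)=y_v$, and is zero for
large $k$. If $x_v>0$, then $F_k(v)=y_v$ for all $k\le k(v)$.

Let $\omega$ be uniform on $(0,1]$, and let $J_k=(\theta^{2k+4},\theta^{2k+2}]$, an
interval of length $|J_k|=\theta^{2k+2}(1-\theta^2)$. Set $X_v=1$ if $\omega\le x_v$ and
$X_v=0$ otherwise, and set
\[
Z_v=\frac{F_k(v)-F_{k+1}(v)}{|J_k|}\ \text{ if }\omega\in J_k,\qquad
Z_v=0\ \text{ if }\omega>\theta^2 .
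\]
Then $Z\ge0$, $\E X=x$ and, by telescoping, $\E Z=y$. If $Z_v>0$ on $J_k$, then $x_v>0$
and $k\ge k(v)$, so $\omega\le\theta^{2k(v)+2}<x_v$ and $X_v=1$. Hence $(X,Z)$ is a
rounding. With $\alpha_k=\theta^{-k}(F_k(u)-F_k(v))$,
\[
\E(Z_u-Z_v)^2=\frac{1}{\theta^2(1-\theta^2)}\sum_k(\alpha_k-\theta\alpha_{k+1})^2
\le\frac{(1+\theta)^2}{\theta^2(1-\theta^2)}\sum_k\alpha_k^2,
\]
which is \eqref{eq:energy}.

For the last claim, let $A_v(s)=\int_0^sZ_v\,d\omega$. We have
$A_v(\theta^{2k+2})=F_k(v)\le M_v\theta^{2k}$. The function $A_v$ is linear on each $J_k$
and constant on $[\theta^2,1]$, so $A_v(s)\le\min\{\theta^{-2}M_vs,\,y_v\}$ on $[0,1]$.
Also $A_v=y_v$ on $[x_v,1]$. The least concave majorant of $A_v$ inherits both
properties. Its left derivative $\bar Z_v$ is therefore a step function with values in
$[0,\theta^{-2}M_v]$ that has mean $y_v$ and vanishes on $(x_v,1]$. Thus $(X,\bar Z)$ is a
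rounding. Finally, $\bar Z_v$ is the $L^2$ projection of $Z_v$ onto the convex cone of
nonincreasing functions \cite[Theorem~1.2.1]{RWD}. This projection is nonexpansive and
fixes $Z_0=0$, so $\bar Z$ also satisfies \eqref{eq:energy}.
\end{proof}

\subsection{Path inequalities}\label{sec:paths}
Let $H$ be a connected graph on $N$ with edge lengths $\ell\ge0$ and shortest-path
distance $d$. The \emph{path inequalities} are
\begin{equation}\label{eq:path}
y_i-y_j\le\sqrt{x_i}\;d(i,j),\qquad i\in[n],\ j\in N.
\end{equation}
They allow the choice $\tau_i(v)=y_i-\sqrt{x_i}\,d(i,v)$ in Lemma~\ref{lem:threshold}.
Estimating each level separately then loses a factor proportional to the number of levels,
which can be $n$. In the next proof we use steeper functions that are flat on short edges,
so that only logarithmically many levels matter for any one edge.

\begin{proposition}\label{prop:paths}
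Suppose that every simple path of $H$ has at most $K$ edges and that
$(x,y)\in[0,1]^n\times\R^n_+$ satisfies \eqref{eq:path}. Then $(x,y)$ has a rounding with
\[
\E(Z_u-Z_v)^2\le\gamma_K\,\ell_{uv}^2\qquad\text{for every edge }uv\text{ of }H,
\]
where $\gamma_K=96\,\big(865+400\log_{3/2}(6K)\big)$.
\end{proposition}

\begin{proof}
By \eqref{eq:path} with $j=0$, $y_i=0$ whenever $x_i=0$. We apply
Lemma~\ref{lem:threshold} with $\theta=1/2$, for which $\kappa/\theta^2=12$.

\smallskip\noindent\emph{Step 1: the functions $\tau_i$.}
For $i\in N$, define new edge lengths by
\[
\ell^i_{uv}=\begin{cases}2\ell_{uv}&\text{if }\min\{d(i,u),d(i,v)\}\le2K\ell_{uv},\\
0&\text{otherwise,}\end{cases}
\]
and let $d_i(v)$ be the distance from $i$ to $v$ under $\ell^i$. We claim that
\begin{equation}\label{eq:dist}
d(i,v)\le d_i(v)\le2d(i,v).
\end{equation}
The upper bound is clear. For the lower bound, suppose that $R:=d(i,v)>0$. Take any simple
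path from $i$ to $v$ and stop it at its first vertex $w$ with $d(i,w)\ge R$. This subpath
has $\ell$-length at least $R$, and each of its edges has an endpoint at distance less
than $R$ from $i$. So each of its edges with $\ell^i=0$ has $\ell$-length at most
$R/(2K)$, and together these edges have $\ell$-length at most $R/2$. The remaining edges
have total $\ell^i$-length at least $R$, which proves \eqref{eq:dist}.

For $x_i>0$, let $\lambda_i=2^{-k(i)}\ge\sqrt{x_i}$ and
\[
\tau_i(v)=y_i-10\,\lambda_i\,d_i(v).
\]
By \eqref{eq:path} and \eqref{eq:dist}, these functions satisfy the hypothesis of
Lemma~\ref{lem:threshold}. With $\lambda_0=0$, the same formula gives $\tau_0\equiv0$,
which accounts for the term $0$ in \eqref{eq:F}.

\smallskip\noindent\emph{Step 2: the successive maximizers at a vertex.}
Fix an edge $uv$ and write $\ell=\ell_{uv}$. If $\ell=0$, then $F_k(u)=F_k(v)$ for all
$k$, and there is nothing to prove. So let $\ell>0$.

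Let $k_1>\dots>k_m$ be the values of $k$ with $F_k(u)>F_{k+1}(u)$. For $s\in[m]$, choose an
index $i_s$ of level $k_s$ with $\tau_{i_s}(u)=F_{k_s}(u)$, and let $i_0=0$. Then
$F_{k_s+1}(u)=\tau_{i_{s-1}}(u)$. Put $r_s=d_{i_s}(u)$ for $0\le s\le m$. By
\eqref{eq:path}, the triangle inequality and \eqref{eq:dist},
\[
y_{i_s}-y_{i_{s-1}}\le2^{-k_s}(r_s+r_{s-1}).
\]
Since $\lambda_{i_{s-1}}\le2^{-k_s}/2$, it follows that
\begin{equation}\label{eq:record}
0<F_{k_s}(u)-F_{k_s+1}(u)\le2^{-k_s}\big(r_s+r_{s-1}-10r_s+5r_{s-1}\big)
=2^{-k_s}(6r_{s-1}-9r_s).
\end{equation}
In particular,
\begin{equation}\label{eq:decay}
r_s<\tfrac23\,r_{s-1},\qquad s\in[m].
\end{equation}

\smallskip\noindent\emph{Step 3: the difference across the edge.}
Call $s\in[m]$ \emph{near} if $r_{s-1}\le\ell$, and \emph{far} otherwise. Let
$c_s=6r_{s-1}$ if $s$ is near, and $c_s=10\,\ell^{i_s}_{uv}$ if $s$ is far. We show by
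downward induction on $k$ that $D_k:=F_k(u)-F_k(v)$ satisfies
\begin{equation}\label{eq:Dk}
D_k\le\sum_{s:\,k_s\ge k}2^{-k_s}c_s .
\end{equation}
For large $k$ both sides vanish. For the inductive step, recall that
$F_k(v)\ge F_{k+1}(v)$.
\begin{itemize}
\item If $k\notin\{k_1,\dots,k_m\}$, then $D_k\le D_{k+1}$.
\item If $k=k_s$ and $s$ is near, then $D_k\le D_{k+1}+2^{-k_s}c_s$ by \eqref{eq:record}.
\item If $k=k_s$ and $s$ is far, then
$D_k\le\tau_{i_s}(u)-\tau_{i_s}(v)\le2^{-k_s}c_s$.
\end{itemize}
This proves \eqref{eq:Dk}. Thus $2^k(D_k)_+\le\sum_{s:k_s\ge k}2^{-(k_s-k)}c_s$. The $k_s$
are distinct and $\sum_{j\ge0}2^{-j}=2$, so Young's convolution inequality gives
\begin{equation}\label{eq:young}
\sum_{k\ge0}4^k(D_k)_+^2\le4\sum_{s\in[m]}c_s^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: counting.}
By \eqref{eq:decay}, the near indices contribute at most
$36\ell^2/(1-\tfrac49)<65\ell^2$ to $\sum_sc_s^2$. A far index with $c_s\ne0$ has
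$c_s=20\ell$ and $d(i_s,u)\le(2K+1)\ell$, hence $r_s\le6K\ell$ by \eqref{eq:dist}. If
$s<s'$ are two such indices, then
\[
\ell<r_{s'-1}\le(2/3)^{s'-1-s}\,6K\ell .
\]
So there are at most $2+\log_{3/2}(6K)$ of them, and
$\sum_sc_s^2\le\big(865+400\log_{3/2}(6K)\big)\ell^2$.

Exchanging $u$ and $v$ gives the same bound for the negative parts of $D_k$. By
\eqref{eq:energy} and \eqref{eq:young},
\[
\E(Z_u-Z_v)^2\le12\cdot2\cdot4\,\big(865+400\log_{3/2}(6K)\big)\ell^2=\gamma_K\ell^2.
\qedhere
\]
\end{proof}

\subsection{\Pairs and a conic quadratic extended formulation}\label{sec:apply}
Let $t_u$ and $t_{uv}$ represent the squares in \eqref{eq:dd}, and let $z^i\in\R^n$
represent $x_iy$. Consider
\begin{align*}
\min\ & a'x+b'y+\sum_{u\in[n]}\delta_ut_u+\sum_{uv\in E}|Q_{uv}|\,t_{uv}\\
(\Conic)\qquad\text{s.t.}\ & z^i_i=y_i,\quad 0\le z^i\le y&&i\in[n]\\
&(z^i_u)^2\le x_it_u&&i,u\in[n]\\
&(z^i_u+\sigma_{uv}z^i_v)^2\le x_it_{uv}&&i\in[n],\ uv\in E\\
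&0\le x\le\mathbf 1,\quad t\ge0 .
\end{align*}
The intended values of $t$ and $z^i$ are feasible for every $(x,y)\in\I_n$, so this is a
relaxation of (QI). We can now prove the main result of this section.

\begin{theorem}\label{thm:upper}
For every graph $G$ and every $Q\in\QG$, the ratios of \Pairs and of \Conic are at most
$4\gamma_{2L}=O(\log2L)$, where $L=L(G)$.
\end{theorem}

\begin{proof}
Take a feasible point of either relaxation. In the case of \Pairs, write
$Y_{uv}=\ip{p_u}{p_v}$ for vectors $p_1,\dots,p_n$, let $p_0=0$, and set $t_u=\|p_u\|^2$
and $t_{uv}=\|p_u+\sigma_{uv}p_v\|^2$. In both cases the surrogate for $y'Qy$ equals
\[
T=\sum_u\delta_ut_u+\sum_{uv\in E}|Q_{uv}|\,t_{uv}.
\]
Let $H$ be the graph on $N$ with the following edges:
\begin{itemize}
\item each $uv\in E$ with $Q_{uv}<0$, with $\ell_{uv}^2=t_{uv}$;
\item each $0u$ with $u\in[n]$, with
$\ell_{0u}^2=\min\big(\{t_u\}\cup\{t_{uv}:uv\in E,\ Q_{uv}>0\}\big)$.
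\end{itemize}
Deleting $0$ from a simple path of $H$ leaves at most two paths of $G$, so a simple path
of $H$ has at most $2L$ edges. We verify \eqref{eq:path} for the two relaxations.

\smallskip\noindent\emph{Case \Conic.}
Set $z^i_0=0$. As $z^i\ge0$, the conic constraints give
$|z^i_u-z^i_v|\le\sqrt{x_i}\,\ell_{uv}$ on every edge of $H$. Summing along a shortest
path, $y_i-y_j\le z^i_i-z^i_j\le\sqrt{x_i}\,d(i,j)$.

\smallskip\noindent\emph{Case \Pairs.}
In \eqref{eq:pair}, add the first $2\times2$ matrix to rows and columns $1,3$ of $W$, and
add $Y_{jj}-W_{22}\ge0$ to the entry $(2,2)$. This shows that
\[
\begin{pmatrix}Y_{ii}&Y_{ij}&y_i\\ Y_{ij}&Y_{jj}&W_{32}\\ y_i&W_{32}&x_i\end{pmatrix}\succeq0,
\]
whence $|y_i\pm W_{32}|\le\sqrt{x_i}\,\|p_i\pm p_j\|$ and $y_i\le\sqrt{x_i}\,\|p_i\|$. Now
$0\le W_{32}\le y_j$, and \eqref{eq:pair} is symmetric in $i$ and $j$. Therefore
\begin{equation}\label{eq:pm}
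y_i-y_j\le\sqrt{x_i}\,\|p_i-p_j\|,\qquad y_i\le\sqrt{x_i}\,\|p_i+p_j\|,\qquad
i\in[n],\ j\in N.
\end{equation}
Consider a shortest path from $i$ to $j$ in $H$. If it avoids $0$, its length is at least
$\|p_i-p_j\|$, and the first inequality in \eqref{eq:pm} gives \eqref{eq:path}. Otherwise
it first reaches $0$ from some $u\in[n]$, and $\ell_{0u}=\|p_u+p_v\|$ for some $v\in N$.
Its length is then at least $\|p_i-p_u\|+\|p_u+p_v\|\ge\|p_i+p_v\|$. The second inequality
in \eqref{eq:pm} and $y_j\ge0$ give \eqref{eq:path}.

\smallskip
Let $(X,Z)$ be the rounding of Proposition~\ref{prop:paths}, and let $\gamma=\gamma_{2L}$.
Then $\E Z_u^2\le\gamma\ell_{0u}^2\le\gamma t_u$. If $Q_{uv}<0$, then
$\E(Z_u-Z_v)^2\le\gamma t_{uv}$. If $Q_{uv}>0$, then
\[
\E(Z_u+Z_v)^2\le2\,\E Z_u^2+2\,\E Z_v^2\le2\gamma(\ell_{0u}^2+\ell_{0v}^2)\le4\gamma t_{uv}.
\]
By \eqref{eq:rounding} and \eqref{eq:dd}, $f^*_Q(x,y)\le4\gamma T$.
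\end{proof}

For a general matrix, \cite{HGA} compares \Pairs with the relaxation that extracts
bivariate terms from $Q$ and convexifies them separately. Theorem~\ref{thm:upper} compares
it with the relaxation that convexifies all the extracted terms jointly.

\begin{corollary}\label{cor:general}
Let $Q=S+R$ with $S\in\QG$ and $R\succeq0$. Every feasible point of \Pairs satisfies
$\ip QY\ge y'Ry+f^*_S(x,y)/(4\gamma_{2L})$.
\end{corollary}

\begin{proof}
The feasible region does not depend on $Q$. Apply Theorem~\ref{thm:upper} to $S$, and use
$Y\succeq yy'$ for $R$.
\end{proof}

\section{An SDP relaxation for (QI) with a constant ratio}\label{sec:sdp}

In \eqref{eq:shor}, the entries $U_{vi}$ and $V_{ij}$ stand for $y_vx_i$ and $x_ix_j$.
Hence the RLT inequalities
\begin{equation}\label{eq:rlt}
Y_{ij}\ge0,\qquad U_{ji}\le y_j,\qquad 0\le V_{ij}\le x_i,\qquad i,j\in[n],
\end{equation}
are valid. Let \Linked be \Pairs together with \eqref{eq:shor} and \eqref{eq:rlt}. Like
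\Pairs, it has $O(n^2)$ variables and a feasible region that does not depend on $Q$. The
added constraints are standard; what we prove is the guarantee that they give. Their
effect is to make indicators of different levels nearly orthogonal, so that the
contributions of all levels to \eqref{eq:energy} can be bounded at once.

The argument also handles upper bounds $y\le M$, which are present in the computational
models of \cite{HGA}. Let $f^*_{Q,M}$ be the convex envelope of $y'Qy$ over
$\{(x,y)\in\I_n:y\le M\}$. On that set, the inequalities
\begin{equation}\label{eq:bounds}
U_{vi}\le M_vx_i,\qquad i,v\in[n],
\end{equation}
are valid as well.

\begin{theorem}\label{thm:constant}
Let $Q$ be $2\times2$-decomposable. Every feasible point of \Linked satisfies
\[
f^*_Q(x,y)\le72\,\ip QY .
\]
If the point also satisfies \eqref{eq:bounds}, then
$f^*_{Q,(1+\epsilon)M}(x,y)\le136\,\epsilon^{-2}\ip QY$ for every $\epsilon\in(0,1]$.
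\end{theorem}

\begin{proof}
By \eqref{eq:shor}, there are vectors $p_v$ and $\xi_i$ with $Y_{uv}=\ip{p_u}{p_v}$,
$U_{vi}=\ip{p_v}{\xi_i}$ and $V_{ij}=\ip{\xi_i}{\xi_j}$. Let $p_0=0$. If $x_i=0$, then
$\xi_i=0$ and $y_i=0$. By \eqref{eq:shor} and \eqref{eq:rlt}, the functions
$\tau_i(v)=\ip{p_v}{\xi_i}$ satisfy the hypothesis of Lemma~\ref{lem:threshold}. Let
$(X,Z)$ be the resulting rounding, for a value of $\theta$ to be chosen below.

Fix $u,v\in N$ and let $h=p_u-p_v$. For each $k$ such that some index has level at least
$k$, let $i_k$ maximize $|\ip h{\xi_i}|$ among those indices, and put
$\eta_k=\theta^{-k}\xi_{i_k}$. By \eqref{eq:F},
\[
\theta^{-k}\,|F_k(u)-F_k(v)|\le|\ip h{\eta_k}| .
\]
For all other $k$, $F_k\equiv0$. If $k\le l$, then \eqref{eq:rlt} gives
\[
0\le\ip{\eta_k}{\eta_l}\le\theta^{-k-l}x_{i_l}\le\theta^{\,l-k}.
\]
The Gram matrix of the vectors $\eta_k$ is thus nonnegative, with row sums at most
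$1+2\sum_{j\ge1}\theta^j=\kappa$. Its largest eigenvalue is at most $\kappa$, and so
$\sum_k\ip h{\eta_k}^2\le\kappa\|h\|^2$. With $\beta=\kappa^2/\theta^2$, inequality
\eqref{eq:energy} becomes
\[
\E(Z_u-Z_v)^2\le\beta\,\|p_u-p_v\|^2,\qquad u,v\in N.
\]
Taking $v=0$ gives $\E Z_u^2\le\beta Y_{uu}$. As $Y_{uv}\ge0$, we also get
\[
\E(Z_u+Z_v)^2\le2\beta(Y_{uu}+Y_{vv})\le2\beta\,\|p_u+p_v\|^2,\qquad u,v\in[n].
\]
By \eqref{eq:dd}, $\E[Z'QZ]\le2\beta\ip QY$. For $\theta=1/2$ we have $2\beta=72$, which
proves the first claim.

Under \eqref{eq:bounds}, take $\theta=(1+\epsilon)^{-1/2}$. The last part of
Lemma~\ref{lem:threshold} gives $Z\le(1+\epsilon)M$, and
\[
2\beta=\frac{2(1+\epsilon)\big(1+\sqrt{1+\epsilon}\big)^4}{\epsilon^2}\le\frac{136}{\epsilon^2}.
\qedhere
\]
\end{proof}

\begin{remark}
As in Corollary~\ref{cor:general}, \Linked satisfies $\ip QY\ge y'Ry+f^*_S(x,y)/72$ for
every splitting $Q=S+R$ into a $2\times2$-decomposable matrix and a PSD matrix. The proofs
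of Theorems~\ref{thm:upper} and \ref{thm:constant} are also constructive. The rounding
takes $O(n)$ values, each with a binary part obtained by thresholding $x$. For the
objective $a'x+b'y+y'Qy/\rho$, where $\rho$ is the stated bound on the ratio, the best of
these points costs at most the value of the relaxed solution.
\end{remark}

\section{Comparison of convex relaxations}\label{sec:comparison}

We first show that the logarithm in Theorem~\ref{thm:upper} is necessary on every graph.
Let $\mathcal S_2=\{(x,y,yy'):(x,y)\in\I_2\}$ be the set studied in \cite{DK}. The points
that satisfy \eqref{eq:pair} form a convex set containing $\mathcal S_2$ \cite{HGA}. This
set is closed, since $W$ is bounded in terms of the other variables. So membership in
$\cl\conv(\mathcal S_2)$ implies \eqref{eq:pair}.

\begin{theorem}\label{thm:lower}
Let $L(G)\ge2^m+1$ with $m\ge1$. There is a matrix $Q\in\QG$ for which the ratio of \Conic
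is at least $m/4$ and the ratio of \Pairs is at least $m/12$. The latter bound remains true
if \Pairs is strengthened by \eqref{eq:shor} and by requiring every pair of variables to
lie in $\cl\conv(\mathcal S_2)$.
\end{theorem}

\begin{proof}
In this proof there is no artificial index. Label the vertices of a path in $G$ by
$0,1,\dots,2^m$, and let
\[
y'Qy=\sum_{v=1}^{2^m}(y_v-y_{v-1})^2 .
\]
Let $\nu(v)$ be the largest integer $\nu\le m$ such that $2^\nu$ divides $v$. Consider the
point
\[
\bar x_v=16^{-\nu(v)},\qquad \bar y_v=2^{-\nu(v)},
\]
with $\bar x_v=\bar y_v=0$ off the path. If $\nu(u)<\nu(v)$, then $|u-v|\ge2^{\nu(u)}$, and
otherwise $\bar y_u\le\bar y_v$. Hence, for all $u,v$ on the path,
\begin{equation}\label{eq:lip}
\bar y_u-\bar y_v\le\sqrt{\bar x_u}\,|u-v| .
\end{equation}

\smallskip\noindent\emph{The envelope.}
For $0<v<2^m$, let $\Delta_v(y)=y_v-\frac12\big(y_{v-2^{\nu(v)}}+y_{v+2^{\nu(v)}}\big)$.
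Apply the identity
\[
(\alpha-\zeta)^2+(\zeta-\beta)^2
=\tfrac12(\alpha-\beta)^2+2\big(\zeta-\tfrac{\alpha+\beta}2\big)^2
\]
to the vertices with $\nu=0$, then to those with $\nu=1$, and so on. This gives
\[
y'Qy=2^{-m}(y_{2^m}-y_0)^2+\sum_{0<v<2^m}2^{1-\nu(v)}\Delta_v(y)^2 .
\]
Both $v\pm2^{\nu(v)}$ are multiples of $2^{\nu(v)+1}$, so
$\Delta_v(\bar y)\ge2^{-\nu(v)-1}$. For each $\nu<m$ there are $2^{m-\nu-1}$ vertices with
$\nu(v)=\nu$. By Lemma~\ref{lem:lift},
\begin{equation}\label{eq:envlower}
f^*_Q(\bar x,\bar y)\ge\sum_{\nu=0}^{m-1}2^{m-\nu-1}\cdot2^{1-\nu}\cdot4^{-\nu-1}\cdot16^{\nu}
=\frac m4\,2^m .
\end{equation}

\smallskip\noindent\emph{The value of \Conic.}
For $i,v$ on the path let $z^i_v=\big(\bar y_i-\sqrt{\bar x_i}\,|i-v|\big)_+$, and let
$z^i_v=0$ otherwise. By \eqref{eq:lip}, $0\le z^i\le\bar y$. All constraints hold with
$t_{uv}=1$ on the edges of the path and with $t_u$ large. As $\delta=0$, the surrogate
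equals $2^m$.

\smallskip\noindent\emph{The value of \Pairs.}
Let $w_v=v$. On the path take
\[
Y=\bar y\bar y'+2ww'+\Gamma\,\mathbf 1\mathbf 1'
\]
for a large $\Gamma>0$, and let all other entries of $Y$ be zero. Then
$Y\succeq\bar y\bar y'$. Since $Q\mathbf 1=0$,
\[
\ip QY=\bar y'Q\bar y+2\cdot2^m\le3\cdot2^m
\]
for every $\Gamma$. It remains to show that every pair lies in $\cl\conv(\mathcal S_2)$.
Then \eqref{eq:pair} holds, and \eqref{eq:shor} can be satisfied by the equivalence of
\Shor and \Persp.

For $h\in\R^2_+$, the vector $(0,0,hh')$ is a recession direction of
$\cl\conv(\mathcal S_2)$, being the limit of $s^{-2}(\mathbf 1,sh,s^2hh')$ as
$s\to\infty$. Every entrywise nonnegative $2\times2$ PSD matrix is a sum of such matrices
$hh'$, by its Cholesky factorization.

Let $u\neq v$ be on the path, with $\nu(u)\le\nu(v)$. Obtain $X_u\ge X_v$ by thresholding
$\bar x_u\ge\bar x_v$ at a common uniform value, and let
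\[
Z_v=\frac{\bar y_v}{\bar x_v}X_v,\qquad Z_u=Z_v+\frac{\bar y_u-\bar y_v}{\bar x_u}X_u .
\]
This is a rounding of the pair. Let $\Sigma$ be the matrix of second moments of
$(Z_u,Z_v)$, and write the block of $Y$ on $\{u,v\}$ as
$\Sigma+B+\Gamma\mathbf 1\mathbf 1'$, where $B$ does not depend on $\Gamma$. With
$e=(1,-1)'$, \eqref{eq:lip} gives
\[
e'\Sigma e=(\bar y_u-\bar y_v)^2/\bar x_u\le(u-v)^2,
\]
so $e'Be\ge(u-v)^2>0$. As $\det(B+\Gamma\mathbf 1\mathbf 1')=\det B+\Gamma\,e'Be$, the
matrix $B+\Gamma\mathbf 1\mathbf 1'$ is positive definite and entrywise positive for large
$\Gamma$. The pair is therefore a point of $\conv(\mathcal S_2)$ plus a recession
direction. The same holds when only $u$ is on the path, because
$Y_{uu}\ge\bar y_u^2/\bar x_u$ for large $\Gamma$. A pair off the path is the origin.

Comparing the values $2^m$ and $3\cdot2^m$ with \eqref{eq:envlower} completes the proof.
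\end{proof}

Since every ratio is at least $1$, Theorems~\ref{thm:upper}--\ref{thm:lower} combine as
follows.

\begin{corollary}
For every graph $G$, the worst ratios of \Pairs and of \Conic over $\QG$ are
$\Theta(\log2L(G))$, with absolute constants. Over all $2\times2$-decomposable matrices of
order $n$ they are $\Theta(\log n)$. The relaxation \Linked is always at least as strong
as \Pairs, and there are tridiagonal matrices $Q$ and points at which
$f^{\Linked}_Q\ge\Omega(\log n)\,f^{\Pairs}_Q>0$.
\end{corollary}

Finally, we show that Theorem~\ref{thm:constant} has no analogue for $3\times3$ blocks,
for any relaxation that can be solved in polynomial time. We use the form
\eqref{eq:sandwich} of the ratio and a routine reduction from set cover.

\begin{proposition}\label{prop:hard}
Fix an integer $\rho\ge1$. It is NP-hard to compute a number between $\opt(a,b,Q/\rho)$
and $\opt(a,b,Q)$, even if $y'Qy$ is given as a sum of convex quadratics in at most three
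variables each.
\end{proposition}

\begin{proof}
Given subsets $A_1,\dots,A_q$ of a finite set and an integer $k$, it is NP-hard to
distinguish the case in which $k$ of them form a cover from the case in which every cover
needs at least $2\rho k$ of them \cite{BGLR}. Use nonnegative variables $y_*$ and
$y_1,\dots,y_q$ and, for each element $e$, nonnegative variables $w_e$ and
$s_{e,0},\dots,s_{e,q-1}$. Put $s_{e,q}=0$. Let $\chi_{ej}=1$ if $e\in A_j$ and
$\chi_{ej}=0$ otherwise, and define
\[
r_{e,0}=y_*+w_e-s_{e,0},\qquad r_{e,j}=s_{e,j-1}-s_{e,j}-\chi_{ej}y_j,\quad j\in[q].
\]
Let the quadratic term be $y_*^2+4\rho(q+1)\sum_{e,j}r_{e,j}^2$, and let the linear term be
$-2y_*+\frac1{2k}\sum_{j\in[q]}x_j$.

Suppose that there is a cover of size at most $k$. Set $y_*=1$, set $x_j=y_j=1$ on the
cover and $x_j=y_j=0$ off it, and let $s_{e,j}=\sum_{l>j}\chi_{el}y_l$ and
$w_e=s_{e,0}-1$. All $r_{e,j}$ vanish, so $\opt(a,b,Q)\le-1/2$.

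Suppose instead that every cover has size at least $2\rho k$, and consider any feasible
point, with the objective for $Q/\rho$. If $\{j\in[q]:x_j=1\}$ is a cover, the objective
is at least $\rho+y_*^2/\rho-2y_*\ge0$. Otherwise some element $e$ is uncovered, and
$\sum_jr_{e,j}=y_*+w_e\ge y_*$. Then $\sum_jr_{e,j}^2\ge y_*^2/(q+1)$, and the objective is
at least $4y_*^2-2y_*\ge-1/4$. Thus $\opt(a,b,Q/\rho)\ge-1/4$, and a number in the stated
range separates the two cases.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For sums of bivariate convex quadratics, the worst-case loss of the optimal
$2\times2$-convexification is governed by the longest path of the support graph and grows
as its logarithm. A conic quadratic formulation attains the same order, and linking the
pairs through the products $y_vx_i$ and $x_ix_j$ reduces the loss to a constant. The
results concern orders of growth: we have not optimized the constants, which are large, and
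we report no computations. We leave open whether convexifying all triples of variables
gives a constant ratio on this class, and whether the enlargement of the bounds in
Theorem~\ref{thm:constant} can be avoided.

\end{document}
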